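\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Slow Gibbs Convergence for Outliers in Finite Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gibbs samplers for Gaussian mixture models can leave a group of outliers stuck in one component. The main theorem of Swanson (2024) makes this precise: as the component means recede from the outliers at comparable speeds, the outliers' latent variables become perfectly correlated and the convergence rate of the sampler tends to one. We give a short, self-contained proof for any number of components and outliers. The order of magnitude of an allocation's probability depends only on which components it occupies, and this gives the correlation limit. One application of the Cauchy--Schwarz inequality then gives the rate. The proof needs no symmetry assumption and no theorem on maximal correlation or collapsed samplers. A few further lines give the exact order of the spectral gap.
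\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian mixture model is often fit by integrating out the component parameters and updating the latent allocation variables one at a time. Such a chain can be slow when several observations would have to change component together. \citet{tosh} proved lower bounds on the mixing time of Gibbs sampling for Gaussian mixtures. \citet{swanson} studied a block of outliers lying far from all component means, with the allocation of the other observations held fixed. His main result, Theorem 5 of that paper, says that the correlation between the outliers' latent variables tends to one as the means recede, and that the convergence rate does too. It is the theoretical case for sampling the outliers jointly.

The only earlier proof we know of is the original one. It selects two outliers and forms a table of their joint probabilities for each allocation of the remaining outliers. It then extracts leading terms of the entries, compares diagonal with off-diagonal entries, and sums the tables. Three intermediate results lead from correlation to convergence rate. These rest on the maximal correlation theorem of \citet[Theorem 3.2]{lwk} and the comparison theorem for collapsed samplers of \citet[Theorem 1]{liu}.

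We replace this route by two observations. The first is that every allocation of the block can be compared directly with one that puts all outliers in a single component, so the tables are unnecessary. Its only input is the formula for the determinant of a rank one update, which Swanson also uses. The second is that a function of one latent variable is unchanged by updates of the others, which bounds the rate of the full sampler without reducing it to a sampler on two variables. The resulting inequality is the one supplied by the two theorems just cited, and we claim only a direct route to it. Treating Gibbs updates as orthogonal projections is a standard method \citep{amit,diaconis}, and \citet[Lemma 4.2]{mak} use a similar cancellation of projections to compare blocked and full samplers.

Section \ref{sec:model} sets out the model and the limit. Section \ref{sec:cor} treats the correlation, Section \ref{sec:rate} treats the convergence rate and states the main theorem, and Section \ref{sec:disc} is a discussion. The proofs are collected in the Supplementary Material, where the first three make up the whole proof of the main theorem.

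\section{The collapsed model for a block of outliers}
\label{sec:model}

We work in the setting of \citet[Sections 2--5]{swanson}. Observations in $\mathbb{R}^D$ follow a Gaussian mixture with $K\geq 2$ components. The weights have a Dirichlet prior. Each component has a flat prior on its mean ($\kappa_0=0$) and an inverse Wishart prior on its covariance, with parameter $\nu_0\geq 0$ and positive definite scale $\Sigma_0$. Number the outliers $Y_1,\dots,Y_B$, where $B\geq 2$, and let $\mathbf{C}=(C_1,\dots,C_B)$ be their latent variables.

We condition on the allocation of all other observations. Component $k$ receives $n_{k\backslash b}>0$ of them, and $S_{\{k\backslash b\}}$ denotes $\Sigma_0$ plus their centered sum of squares, a positive definite matrix. Their mean is placed at $d_k\overline{Y}_{\{k\backslash b\}}$, where $\overline{Y}_{\{k\backslash b\}}\neq 0$. The limit of interest is
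\begin{equation}
d_k\rightarrow\infty \ \text{ for all } k, \qquad d_l=\mathcal{O}(d_m) \ \text{ for all } l,m,
\label{eqn:limit}
\end{equation}
with everything else fixed. Put
\[
d=d_1,\qquad a_k=\nu_0+n_{k\backslash b},\qquad a=\min_k a_k>0 .
\]
We write $x\asymp y$ when $x/y$ eventually stays between two positive constants, so that $d_k\asymp d$ for all $k$.

An allocation $c\in\{1,\dots,K\}^B$ assigns some number $q_k$ of outliers to component $k$. If $q_k>0$ we say that $c$ \emph{occupies} $k$, and write $\overline{Y}_{\{b_k\}}$ and $V_{b_k}$ for the mean and centered sum of squares of those outliers. The distribution $\tilde\pi$ of $\mathbf{C}$ is \citep[Equations 4 and 10]{swanson}
\begin{equation}
\tilde\pi(c)\ \propto\ w(c)=\Gamma_c\prod_{k=1}^K |S_{\{k\}}|^{-(a_k+q_k)/2}.
\label{eqn:weight}
\end{equation}
Here $|\cdot|$ is the determinant, and $\Gamma_c>0$ depends only on the component sizes and hyperparameters. If $q_k=0$ then $S_{\{k\}}=S_{\{k\backslash b\}}$, and otherwise
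\[
S_{\{k\}}=S_{\{k\backslash b\}}+V_{b_k}+\lambda_k v_kv_k^T,\qquad
\lambda_k=\frac{q_k\,n_{k\backslash b}}{q_k+n_{k\backslash b}},\qquad
v_k=d_k\overline{Y}_{\{k\backslash b\}}-\overline{Y}_{\{b_k\}} .
\]
Equation (\ref{eqn:weight}) may be taken as the definition of the target. All probabilities and expectations below refer to it.

\section{Conditional correlation of the latent variables}
\label{sec:cor}

Write $\mathbf{k}=(k,\dots,k)$ for the allocation that puts the whole block in component $k$.

\begin{lemma}
\label{lem:weight}
In the limit (\ref{eqn:limit}), every allocation $c$ satisfies
\begin{equation}
w(c)\ \asymp\ d^{-B}\prod_{k:\,q_k>0} d^{-a_k}.
\label{eqn:order}
\end{equation}
Consequently $P(\mathbf{C}\neq\mathbf{k}\mid C_i=k)=\mathcal{O}(d^{-a})$ for all $i$ and $k$.
\end{lemma}

Intuitively, stretching component $k$ far enough to reach the block costs a factor $d^{-a_k}$, and this cost is paid once, however many outliers join. Given that one outlier has paid it, the rest follow.

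Now fix $1\leq k'<K$ and two outliers $i\neq j$, and let $X_t=I(C_t\leq k')$ for each $t$. Let $p_{11},p_{12},p_{21},p_{22}$ be the probabilities that $(X_i,X_j)$ equals $(1,1),(1,0),(0,1),(0,0)$, respectively, with a dot denoting summation over an index. The quantity in Swanson's theorem is
\[
R_{ij}=\frac{p_{11}-p_{1\cdot}\,p_{\cdot 1}}{(p_{11}+p_{12})(p_{21}+p_{22})}=\frac{\Cov(X_i,X_j)}{\Var(X_i)},
\]
the regression slope of $X_j$ on $X_i$. Its numerator equals $p_{11}p_{2\cdot}-p_{21}p_{1\cdot}$, so
\begin{equation}
R_{ij}=P(C_j\leq k'\mid C_i\leq k')-P(C_j\leq k'\mid C_i>k').
\label{eqn:slope}
\end{equation}
Lemma \ref{lem:weight} sends the first term to one and the second to zero. Since only conditional probabilities appear, it does not matter if $p_{11}$ or $p_{22}$ itself tends to zero.

\section{Bounding the convergence rate}
\label{sec:rate}

\subsection{A bound from any two latent variables}

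Give the real functions of $\mathbf{C}$ the inner product $\langle u,v\rangle=E(uv)$. The Gibbs update of $C_t$ has transition operator $E_tu=E(u\mid C_s,\ s\neq t)$. As a conditional expectation, $E_t$ is self-adjoint and fixes every function that does not depend on $C_t$.

One iteration of Swanson's sampler updates $C_1,\dots,C_B$ and then $C_B,\dots,C_1$, which is the reversibilization of \citet{fill}. Its transition operator is $T=FF^*$, where $F=E_1\cdots E_B$ and $F^*=E_B\cdots E_1$. The convergence rate $\rho\leq 1$, written $\rho_{\tilde\pi}(\mathbf{C}_{\{b\}})$ by Swanson, is the spectral radius of $T$ on functions of mean zero. Because $T$ is self-adjoint and $\langle u,Tu\rangle=\|F^*u\|^2\geq 0$, the rate is the largest eigenvalue on that space:
\begin{equation}
\rho=\max\bigl\{\|F^*u\|^2:\ E(u)=0,\ \|u\|=1\bigr\}.
\label{eqn:rho}
\end{equation}

\begin{lemma}
\label{lem:rate}
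For $i\neq j$ and non-constant functions $g(C_i)$ and $h(C_j)$,
\[
\Cor\bigl(g(C_i),h(C_j)\bigr)^2\leq\rho .
\]
\end{lemma}

The reason is that, for $i<j$, there is a moment in a forward pass when the state holds the new $C_i$ and the old $C_j$. In equilibrium that state has distribution $\tilde\pi$. A correlation between two coordinates is therefore also a correlation between the start and the end of a pass.

\subsection{The limit for general $K$ and $B$}

\begin{theorem}[Swanson's Theorem 5, with an error term]
\label{thm:main}
Let $K\geq2$ and $B\geq 2$, and suppose $n_{k\backslash b}>0$ and $\overline{Y}_{\{k\backslash b\}}\neq0$ for all $k$. In the limit (\ref{eqn:limit}), for all $i\neq j$ and all $1\leq k'<K$,
\[
R_{ij}=1-\mathcal{O}(d^{-a})
\qquad\text{and}\qquad
R_{ij}R_{ji}=\Cor(X_i,X_j)^2\leq\rho\leq 1 .
\]
In particular $R_{ij}\rightarrow1$, $\Cor(X_i,X_j)\rightarrow1$ and $\rho\rightarrow1$.
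\end{theorem}

The hypotheses and the limits are those of the original, and the case $K=B=2$ gives Swanson's Theorem 1 for distances of equal order. The inequality linking the limits needs a correction. It is printed in his Theorem 5 as $R_{ij}\leq\rho$, while his Theorem 4 and his proof use $R_{ij}^2\leq\rho$, derived by taking $p_{12}=p_{21}$. Under that symmetry $R_{ij}=R_{ji}$, and our inequality is exactly the squared one. In general both versions can fail, as an example in the Supplementary Material shows, whereas $R_{ij}R_{ji}\leq\rho$ always holds.

Equation (\ref{eqn:order}) also shows that the bound on the spectral gap $1-\rho$ has the right order. This addition is not needed for Theorem \ref{thm:main}.

\begin{corollary}
\label{cor:sharp}
Under the same hypotheses, $1-\rho\asymp d^{-a}$, where $a=\nu_0+\min_k n_{k\backslash b}$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

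Slow convergence comes from one feature of the posterior: each additional component occupied by the outliers costs a power of $d$. A sampler that moves one outlier at a time must split the block in order to move it, and so must pay this cost. By Corollary \ref{cor:sharp}, the smallest cluster sets the exponent of the relaxation time $1/(1-\rho)$. A joint draw of the block does not have to pass through a split allocation.

Working with whole allocations also avoids a difficulty in the original argument, which asserts that the diagonal entry dominates each row of each table. For $B>2$ this fails. If the other $B-2$ outliers lie in a component $m\neq l$, then the entries $(l,l)$ and $(l,m)$ both occupy exactly the components $l$ and $m$, and by (\ref{eqn:order}) they have the same order. Dominance does hold after the tables are summed, which is what Lemma \ref{lem:weight} gives directly.

Like the original theorem, our result conditions on the allocation of the non-outliers and uses a flat prior on the means. We make no claim for a fixed $\kappa_0>0$, under which $S_{\{k\backslash b\}}$ would itself grow with $d$.

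\clearpage

\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\begin{proof}[{\bf Proof of Lemma \ref{lem:weight}}]
If $q_k=0$, then $|S_{\{k\}}|$ is a positive constant. If $q_k>0$, then $A=S_{\{k\backslash b\}}+V_{b_k}$ is a fixed positive definite matrix, $\lambda_k$ is a positive constant, and $v_k$ has length $\asymp d$. Hence
\[
|S_{\{k\}}|=|A|\,\bigl(1+\lambda_k\,v_k^TA^{-1}v_k\bigr)\asymp d^2 .
\]
Substituting in (\ref{eqn:weight}) and using $\sum_kq_k=B$ gives (\ref{eqn:order}).

An allocation $c\neq\mathbf{k}$ with $c_i=k$ occupies $k$ and at least one other component, so $w(c)/w(\mathbf{k})=\mathcal{O}(d^{-a})$. There are fewer than $K^B$ such allocations, and therefore
\[
P(\mathbf{C}\neq\mathbf{k}\mid C_i=k)\ \leq\sum_{c\neq\mathbf{k}:\ c_i=k}\frac{w(c)}{w(\mathbf{k})}=\mathcal{O}(d^{-a}).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rate}}]
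We may assume that $i<j$ and that $g=g(C_i)$ and $h=h(C_j)$ have mean zero and variance one. The operators $E_1,\dots,E_{j-1}$ fix $h$, and $E_j,\dots,E_B$ fix $g$. By self-adjointness,
\[
\langle F^*h,g\rangle=\langle E_{j-1}\cdots E_1h,\ E_j\cdots E_Bg\rangle=\langle h,g\rangle .
\]
The Cauchy--Schwarz inequality and (\ref{eqn:rho}) give $\langle h,g\rangle^2\leq\|F^*h\|^2\leq\rho$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
By Lemma \ref{lem:weight}, $P(C_j\leq k'\mid C_i=k)$ is $1-\mathcal{O}(d^{-a})$ for $k\leq k'$ and $\mathcal{O}(d^{-a})$ for $k>k'$. The two terms in (\ref{eqn:slope}) are weighted averages of these probabilities over $k\leq k'$ and over $k>k'$. So $R_{ij}=1-\mathcal{O}(d^{-a})$, and the same holds for $R_{ji}$. By definition $\Cor(X_i,X_j)$ has square $R_{ij}R_{ji}$ and the sign of $R_{ij}$. Lemma \ref{lem:rate} bounds this square by $\rho$, and the three limits follow.
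\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:sharp}}]
Theorem \ref{thm:main} gives $1-\rho=\mathcal{O}(d^{-a})$. For the reverse bound we use Doeblin's minorization argument. Consider one update, and let $H\neq\emptyset$ be the set of components occupied by the other $B-1$ outliers. By (\ref{eqn:order}), after removing a common factor, the value $l$ has weight $\asymp1$ if $l\in H$ and $\asymp d^{-a_l}$ if not. These weights have sum $\asymp 1$, so the update probabilities have the same orders.

Choose $k$ with $a_k=a$, and consider the event that all $2B$ updates of an iteration return $k$. From any state, the first does so with probability at least a constant times $d^{-a}$. Each later update then has $k\in H$, and returns $k$ with probability bounded away from zero. So there is $\delta\asymp d^{-a}$ such that the chain moves from any state to $\mathbf{k}$ with probability at least $\delta$.

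It follows that each value of $Tu$ is $\delta u(\mathbf{k})$ plus $1-\delta$ times a weighted average of values of $u$. For a mean zero eigenfunction $u$ with eigenvalue $\rho$, this gives
\[
\rho\,(\max u-\min u)\leq(1-\delta)(\max u-\min u).
\]
Since $u$ is not constant, $1-\rho\geq\delta$.
\end{proof}

\noindent\textbf{An example with $\rho<R_{12}^2<R_{12}$.}
Let $K=B=2$, let $g$ and $h$ be the standardized versions of $X_1$ and $X_2$, and put $r=\langle g,h\rangle$. On functions of mean zero, $E_1$ projects onto the span of $h$ and $E_2$ onto the span of $g$. There $Tu=E_1E_2E_1u=r^2\langle u,h\rangle h$, so $\rho=r^2=R_{12}R_{21}$.

Now take $D=1$, $Y_1=\overline{Y}_{\{1\backslash b\}}=1$, $Y_2=\overline{Y}_{\{2\backslash b\}}=-1$, $d_1=d_2=d$ large, and $n_{1\backslash b}<n_{2\backslash b}$. Each outlier is at distance $d-1$ from the mean of its component under the allocation $(1,2)$, and at distance $d+1$ under $(2,1)$. Thus $p_{12}>p_{21}$ by (\ref{eqn:weight}), while $p_{11}>p_{22}$ by (\ref{eqn:order}). Hence
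\[
\Var(X_1)-\Var(X_2)=(p_{21}-p_{12})(p_{11}-p_{22})<0 .
\]
Both slopes are positive by Theorem \ref{thm:main} and less than one by (\ref{eqn:slope}). So $0<R_{21}<R_{12}<1$, and $\rho=R_{12}R_{21}<R_{12}^2<R_{12}$.

\end{document}
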